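# Additive on Average, Not per Prompt: Expert Knockouts in Depth-Scaled Top-k Networks with Generic Router Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

In Mixture-of-Experts (MoE) language models, the loss effects of removing two experts have been observed to add. The explanation offered for this covers one softmax layer with orthogonal linear experts. We analyze residual networks with $L$ layers, smooth nonlinear experts, attention, and hard top-$k$ routing. We assume branch scale $1/L$, bounded layers of fixed size, linear router scores, and inputs with a bounded, light-tailed density. We also assume that the router biases retain some randomness given the other weights, which are otherwise arbitrary. The rates below hold when a condition number of the routers is bounded. First, we prove that domain-averaged effects are additive up to an error of order $(s\log L/L)^{3/2}$, simultaneously for all sets of $s$ experts in any layers. This is below the scale $s/L$ of the effects whenever $s=o(L/\log^3L)$. Second, we show that on a single prompt the interaction can be as large as the effects, even for orthogonal experts, and we determine its mean square to leading order. For single-token inputs and nondegenerate routers with Gaussian biases, the mean square scales as the remaining depth times the overlap of the two experts. Finally, we show that backpropagation can miss the additive effects at leading order, and that one corrected backward pass recovers them all. We control the condition number in three training settings. One allows unlimited training with finite-precision routers, followed by a vanishing perturbation of the biases.

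## 1 Introduction

A sparse MoE layer sends each token to a few experts and adds their outputs (Shazeer et al., 2017). Pruning and attribution methods usually score these experts one at a time. Such scores are useful only if they predict what happens when several experts are removed together.

Anonymous (2026) tested this on every same-layer pair of routed experts in six language models. After averaging over domains, the effect of a double knockout was close to the sum of the two single knockouts. The remainder, called the *interaction*, often changed sign between domains and grew with domain overlap. It decreased with depth, and in most models it fell sharply in the last layer. Their theory derives additivity from orthogonal outputs in one softmax layer with linear experts. They leave open nonlinear experts, top-$k$ routing, and the formation of interaction in intermediate layers.

The obstacle is discontinuity. In a smooth network, Taylor's theorem makes small effects add. In a top-$k$ network, a knockout can switch the choice of a later router. That switch moves the residual stream as much as the knockout did, and it can cause further switches. This leads to our question:

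*Why do the effects of experts add when the computation after them is discontinuous?*

We answer it for networks with $L$ bounded layers of fixed size, branch scale $1/L$, linear router scores, and inputs with a bounded, light-tailed density. The router biases must be generic, in the sense of Assumption 3.2. They are drawn once, and routing is then deterministic. Our bounds are polynomial in a condition number $\Gamma$, which this summary treats as bounded.

First, we prove that domain-averaged effects add (Section 3.1). The expected largest error over all sets of at most $s$ experts is $O((s\log L/L)^{3/2})$. The sets may span many layers, and no orthogonality or optimality is assumed. Ranking experts by single knockouts therefore finds the best set of $s$ experts to remove, up to an error of the same order.

Second, we determine how interaction forms in the intermediate layers (Section 3.2). To leading order, its mean square on a prompt is an explicit sum over the downstream routing boundaries. It can have order $L^{-2}$, like a squared single effect. It is $O(L^{-4})$ in the last layer, or when downstream selections are frozen. For single-token inputs and nondegenerate routers with Gaussian biases, we obtain matching bounds in terms of remaining depth and overlap (Section 3.3).

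Finally, we identify the additive effects (Section 3.4). They come from a backward recursion with a boundary term that backpropagation omits. One backward pass, corrected at nearly tied experts, estimates all of them with error $O(L^{-4/3})$. Section 4 verifies the bias assumption for three kinds of trained model.

Overall, additivity in this regime comes from averaging. The response of one prompt is a nonlinear cascade of switches. The mean of the cascade is linear in the knockout, and different prompts cross different boundaries, so a domain average sees only the mean.

## 2 Background and Related Work

Anonymous (2026) is the closest work, and we use its definitions of knockout and interaction. For dense transformers, Vaidyanathan et al. (2026) decompose joint patching effects into individual and interaction terms. Khemais (2026) expands an ablation interaction under a bound on second derivatives. Such a bound is unavailable across a top-$k$ boundary.

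Two empirical studies identify downstream switches as an important part of the response to an intervention. Haj Ahmed & Bandarkar (2026) show that freezing later routers removes much of the damage caused by early misrouting. Xu et al. (2026) show that switches cause most of the error of derivative-based predictions on individual prompts. They separate a response into a smooth part and jumps, and they build a predictor that simulates the switches for each intervention. We build on this mechanism by proving a linear law for its domain average and a variance formula for its interactions.

The geometry of routing boundaries in one layer is studied by Tran Huu et al. (2026) and Rastegar (2026). Boundary terms in derivatives of expectations are classical (Gong & Ho, 1987; Lee et al., 2018), and Liu et al. (2023) estimate omitted routing gradients during training. The contrast between nonlinear trajectories and linear averages goes back to the debate on linear response in statistical physics (van Kampen, 1971).

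The branch scale $1/L$ is advocated for deep transformers by Dey et al. (2025). Our comparison with a mean network follows the stochastic-approximation view of Chizat (2025). Jiang et al. (2026) derive a mean-field description of MoE training, and Chaintron et al. (2026) propose a candidate limit for deep MoE models. Approximation by a mean network does not settle our question. Its error has order $L^{-1/2}$, whereas a whole knockout effect has order $L^{-1}$, and we need accuracy below that.

## 3 Expert Interactions in Deep Top-k Models

Section 3.1 treats domain averages. Sections 3.2 and 3.3 treat individual prompts and finite samples, and Section 3.4 computes the effects. The proofs are in Appendix B.

**Model and data.** A prompt of $P$ tokens is a vector $x\in\mathbb R^{Pd}$ with a target $y$. A *domain* is a distribution of $(x,y)$. For a state $h\in\mathbb R^{Pd}$, let $h[t]\in\mathbb R^d$ be the block of token $t$. Layer $l$ has $N$ experts. For each token it selects the $k<N$ experts with the largest scores
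$$\langle w_{l,i},h[t]\rangle+b_{l,i},$$
breaking ties toward the smaller index. The bias $b_l\in\mathbb R^N$ affects only the selection, as in Wang et al. (2024). Let $A_l(h)$ list the selected sets of all tokens.

Given selections $A$, expert $i$ contributes $g_{l,i}(h,A)\in\mathbb R^{Pd}$, including its routing weights. A further term $g_{l,0}$ holds shared experts and parallel attention. We abbreviate $g_{l,i}(h)=g_{l,i}(h,A_l(h))$ and set $f_l=\sum_{i=0}^Ng_{l,i}$. Knocking out a set $S$ of routed experts $(l,i)$ gives
$$h_0^S=x,\qquad h_l^S=h_{l-1}^S+\frac1L\Big(f_l(h^S_{l-1})-\sum_{i:(l,i)\in S}g_{l,i}(h^S_{l-1})\Big).\tag{3.1}$$
All routers respond to the changed state. With $h_l=h_l^\emptyset$ and a loss $\ell$, define
$$D_l^S=h_l^S-h_l,\qquad \Delta_S=\ell(h_L^S,y)-\ell(h_L,y),\qquad \delta_S=\mathbb E_x\Delta_S .$$
Here $\mathbb E_x$ averages over $(x,y)$ with the network, including its biases, held fixed. We write $\delta_{l,i}$ for a single knockout.

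**Assumption 3.1 (Bounded layers and diffuse inputs).** *There is $B\ge1$, with $L\ge2B$, such that the following hold.*

1. *The rows $w_{l,i}$ of each router are distinct and have norm at most $B$.*
2. *For each $A$, the contributions are $C^2$ in $h$, and $\sum_i\|\nabla_h^qg_{l,i}(h,A)\|\le B$ for $q=0,1,2$.*
3. *The loss is $C^2$ in $h$, with first and second derivatives bounded by $B$.*
4. *The input has a density bounded by $Be^{-\|x\|}$.*

Smooth feed-forward and attention blocks with bounded weights satisfy the derivative bounds when preceded by RMS normalization with a positive stabilizer. So does the usual cross-entropy readout. The input condition includes Gaussian mixtures.

**Assumption 3.2 (Generic biases).** *Given the other weights, the biases $b_1,\dots,b_L$ are independent of each other and of the evaluation data. Each $b_l$ has law $\mathcal N(\bar b_l,\sigma^2\mathrm{Id})$, with $0<\sigma\le1$, conditioned on a nonempty set*
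$$Q_l=\{b:\ \underline c_{l,\alpha\beta}<b_\beta-b_\alpha<\overline c_{l,\alpha\beta}\ \text{ for all }\alpha<\beta\}.$$
*The endpoints may be infinite.*

The sets $Q_l$ will record what training has revealed about the biases. Let $\pi_l$ be the Gaussian probability of $Q_l$, and put $K_l=1/(\sigma^2\pi_l)$. We write $\mathbb E$ for expectation over biases and data, and $\mathbb E_l$ for expectation over $b_l$ alone.

**Routing boundaries.** A comparison $e=(t,\alpha,\beta)$ consists of a token and two experts $\alpha<\beta$. Let $a_{l,e}\in\mathbb R^{Pd}$ equal $w_{l,\alpha}-w_{l,\beta}$ in block $t$ and zero elsewhere. Let $z_{l,e}=b_{l,\beta}-b_{l,\alpha}$. Token $t$ ranks $\alpha$ above $\beta$ exactly when $\langle a_{l,e},h\rangle\ge z_{l,e}$. We call the hyperplane of equality *boundary $e$*.

Let $d_l(h)$ be the distance from $h$ to the nearest boundary of layer $l$. Call $(\gamma_1,\dots,\gamma_L)$ a *path* if consecutive points are within distance $B/L$. Define
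$$\lambda_l(h)=\sup_{\rho>0}\frac{\mathbb P(d_l(h)\le\rho)}{\rho},\qquad \Lambda=\sup_{\text{paths}}\frac1L\sum_l\lambda_l(\gamma_l),\qquad \Gamma=e^{\Lambda}\cdot\frac1L\sum_lK_l .$$
The *condition number* $\Gamma\ge1$ measures how densely boundaries can accumulate along a trajectory.

Constants $C$ and $O(\cdot)$ depend only on $(B,d,P,N,k)$ unless stated otherwise. We write $X\lesssim Y$ for $X\le C\Gamma^CY$. Each $z_{l,e}$ has density at most $CK_l$, so $\lambda_l\le CK_l$. Hence $\Gamma$ is bounded whenever the average of the $K_l$ is.

### 3.1 Domain-Averaged Effects Are Additive

**Theorem 3.1 (Uniform additivity).** *Under Assumptions 3.1 and 3.2, for every $1\le s\le L/\log L$,*
$$\mathbb E\max_{|S|\le s}\Big|\delta_S-\sum_{(l,i)\in S}\delta_{l,i}\Big|\ \lesssim\ \Big(\frac{s\log L}{L}\Big)^{3/2}.\tag{3.2}$$

The expectation over biases is outside the maximum. Thus a typical fixed network is additive for all these sets at once, including sets chosen after inspecting it.

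Single effects have scale $1/L$, which is attained in Example A.1. For bounded $\Gamma$, the error in (3.2) is $o(s/L)$ whenever $s=o(L/\log^3L)$. If the mean absolute single effect has order $1/L$, the normalized interaction $\mathcal I_{\rm norm}$ of Anonymous (2026) is $O(L^{-1/2}\log^{3/2}L)$ in probability, for any fixed number of domains.

The range of $s$ is optimal up to logarithms, because additivity can fail when $s$ is proportional to $L$ (Example A.2). Some condition on the biases is also necessary. With zero biases, two experts with effects of order $1/L$ can have interaction of order one (Example A.3).

**Corollary 3.1 (Selection by single knockouts).** *In the setting of Theorem 3.1, let $\hat S$ contain the $s$ experts with the smallest $\delta_{l,i}$. Then $\mathbb E[\delta_{\hat S}-\min_{|S|=s}\delta_S]\lesssim(s\log L/L)^{3/2}$.*

Indeed, $\hat S$ minimizes the additive prediction, so its excess loss is at most twice the maximum in (3.2).

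### 3.2 Routing Switches Create Interaction on Individual Prompts

Fix distinct experts $i,j$ in a layer $l_0$, and write $g_i=g_{l_0,i}(h_{l_0-1})$. We label their knockouts by $i$, $j$ and $ij$. Their interaction on one prompt is $r=\Delta_{ij}-\Delta_i-\Delta_j$. Let $\hat r_m$ be its average over $m$ independent prompts, evaluated in the same network.

We first describe what happens at a boundary $e=(t,\alpha,\beta)$. Suppose $\alpha$ and $\beta$ occupy ranks $k$ and $k+1$ at token $t$, in either order. Let $A^\alpha$ and $A^\beta$ be the selections that give the last slot to $\alpha$ and to $\beta$, and otherwise agree with $A_l(h)$. The *jump* is
$$v_{l,e}(h)=f_l(h,A^\alpha)-f_l(h,A^\beta).$$
At all other ranks, set $v_{l,e}(h)=0$.

Let $q_l$ be the density of $b_l$. The measure $\mu^H_{l,e}$ describes the biases for which boundary $e$ passes through a point $H$:
$$\int\phi\,d\mu^H_{l,e}=\int\phi(b)\,q_l(b)\,db',\qquad b'=(b_\nu)_{\nu\ne\beta},\quad b_\beta=b_\alpha+\langle a_{l,e},H\rangle .$$
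Write $\nabla f_l(h)$ for the Jacobian with selections fixed at $A_l(h)$. Define
$$J_l(H)=\mathbb E_l\nabla f_l(H)+\sum_e\Big(\int v_{l,e}(H)\,d\mu^H_{l,e}\Big)a_{l,e}^\top,\qquad \kappa_{l,e}(H,p)=\int\langle p,v_{l,e}(H)\rangle^2d\mu^H_{l,e}.$$
The *mean trajectory* $H_l$ and its *adjoint* $p_l$ are given by
$$\begin{aligned}H_0&=x,& H_l&=H_{l-1}+\tfrac1L\mathbb E_lf_l(H_{l-1}),\\ p_L&=\nabla\ell(H_L,y),& p_{l-1}&=\big(\mathrm{Id}+\tfrac1LJ_l(H_{l-1})\big)^\top p_l .\end{aligned}\tag{3.3}$$
Neither depends on the realized biases. Finally, let
$$W(\xi_1,\xi_2,\xi_3)=\int_{\mathbb R}\big(\mathbf 1_{z\le\xi_3}-\mathbf 1_{z\le\xi_1}-\mathbf 1_{z\le\xi_2}+\mathbf 1_{z\le0}\big)^2dz .$$
This is the squared interaction produced by a unit step, integrated over the position of the step. Expanding the square gives
$$W=|\xi_1|+|\xi_2|+|\xi_3-\xi_1|+|\xi_3-\xi_2|-|\xi_3|-|\xi_1-\xi_2|.$$
In particular,
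$$W(\xi_1,\xi_2,\xi_1+\xi_2)=2\min\{|\xi_1|,|\xi_2|\}.\tag{3.4}$$

**Theorem 3.2 (Mean square of the interaction).** *Under Assumptions 3.1 and 3.2, for $l_0<L$ and every $m\ge1$,*
$$\Big|L^3\,\mathbb E\,\hat r_m^{\,2}-\frac Vm\Big|\lesssim L^{-1/5}\sum_{l>l_0}K_l,\tag{3.5}$$
*where*
$$V=\sum_{l>l_0}\sum_e\mathbb E\Big[\kappa_{l,e}(H_{l-1},p_l)\,W\big(\langle a_{l,e},LD^i_{l-1}\rangle,\langle a_{l,e},LD^j_{l-1}\rangle,\langle a_{l,e},LD^{ij}_{l-1}\rangle\big)\Big].$$
*If instead $l_0=L$, or if all downstream selections are frozen at their values in the intact run, then $|r|\le C/L^2$ on every prompt.*

Every downstream boundary contributes a nonnegative term. By (3.4), a boundary with $\kappa_{l,e}>0$ creates interaction even when the two displacements add exactly. It is enough that each displacement has a component along its normal. Orthogonality between the displacements does not prevent this. In Example A.1, the expert outputs are orthogonal and the loss is linear, yet $Lr$ converges to a difference of two independent Poisson variables when both experts are selected.

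### 3.3 Interaction Grows with Overlap and Remaining Depth

We measure the overlap of the two experts on the domain by
$$\Omega=\mathbb E\big[\|p_L\|^2\min\{\|g_i\|,\|g_j\|\}\big].$$
Only inputs to which both experts contribute are counted. A lower bound on interaction requires routers that respond to every direction.

**Assumption 3.3 (Nondegenerate routers).** *There are $c_0>0$ and $n_0=o(L)$ such that, for all $\|H\|\le2B$ and all unit vectors $p,u,u'$, the quantity*
$$\sum_e\kappa_{l,e}(H,p)\min\{|\langle a_{l,e},u\rangle|,|\langle a_{l,e},u'\rangle|\}$$
*averages at least $c_0$ over any $n_0$ consecutive layers.*

Appendix B.5 verifies this for a class of independently initialized layers.

**Corollary 3.2 (Depth and overlap).** *Suppose Assumptions 3.1 and 3.2 hold with $\sigma$ fixed and every $Q_l=\mathbb R^N$. Fix $m$, and let $n=L-l_0\ge1$. As $L\to\infty$,*
$$\mathbb E\,\hat r_m^{\,2}\le\frac{n}{mL^3}\big(C\Omega+o(1)\big).$$
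*If also $P=1$, $\|x\|\le B$, Assumption 3.3 holds, and $n\ge n_0$, then*
$$\mathbb E\,\hat r_m^{\,2}\ge\frac{n}{mL^3}\big(c\,\Omega-o(1)\big).$$
*The constants $c,C>0$ may also depend on $\sigma$ and $c_0$.*

When both bounds apply and $\Omega$ is bounded below, the root mean square of the measured interaction has order
$$\frac1L\sqrt{\frac{(1-l_0/L)\,\Omega}{m}}.$$
Its leading part is sampling noise, since the population interaction is smaller by (3.5) with $m\to\infty$.

The last layer is exceptional. For $l_0=L-1$, (3.4) gives
$$V=2\sum_e\mathbb E\big[\kappa_{L,e}(H_{L-1},p_L)\min\{|\langle a_{L,e},g_i\rangle|,|\langle a_{L,e},g_j\rangle|\}\big].$$
In the setting of the corollary, if this sum is bounded below, the root mean square falls from order $L^{-3/2}$ to $O(L^{-2})$ in one layer. These conclusions agree qualitatively with the trends in overlap, depth, and the last layer reported by Anonymous (2026).

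### 3.4 One Corrected Backward Pass Recovers Every Effect

Backpropagation uses $\nabla f_l$ and omits the boundary term of $J_l$. This omission can matter at leading order. In Example A.1, backpropagation assigns score zero to experts whose effects have order $1/L$.

The missing term can be estimated from the realized network, without knowing the law of its biases. For a window $\omega>0$, set
$$\hat J^\omega_l(h)=\nabla f_l(h)+\sum_e\mathbf 1\big\{|\langle a_{l,e},h\rangle-z_{l,e}|\le\omega\|a_{l,e}\|\big\}\frac{v_{l,e}(h)\,a_{l,e}^\top}{2\omega\|a_{l,e}\|}.$$
The correction requires the $(k+1)$-st expert only when it is nearly tied with the $k$-th. Run one backward pass per prompt:
$$\hat p_L=\nabla\ell(h_L,y),\qquad\hat p_{l-1}=\big(\mathrm{Id}+\tfrac1L\hat J^\omega_l(h_{l-1})\big)^\top\hat p_l,\qquad\hat\delta_{l,i}=-\tfrac1L\mathbb E_x\langle\hat p_l,g_{l,i}(h_{l-1})\rangle .$$

**Theorem 3.3 (Recovery of the effects).** *Under Assumptions 3.1 and 3.2, with $\omega=L^{-1/3}$,*
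$$\mathbb E\max_{l,i}|\hat\delta_{l,i}-\delta_{l,i}|\lesssim L^{-4/3}.$$

For bounded $\Gamma$ and $s=o(L/\log^3L)$, sums of these scores therefore predict every knockout of at most $s$ experts with error $o(s/L)$.

## 4 Trained Models with Generic Biases

Training makes the layers dependent, so Assumption 3.2 needs justification. We give three settings in which it holds. None restricts the training objective.

**Theorem 4.1 (Condition number after training).** *Suppose that the trained model satisfies Assumption 3.1 and that evaluation prompts are drawn independently. In each setting below, Assumption 3.2 holds conditionally on the record of training.*

*(a) **Fixed perturbation.** Training is arbitrary. Each bias then receives independent $\mathcal N(0,\sigma^2)$ noise, with $0<\sigma\le1$. Then $\Gamma\le e^{C/\sigma^2}$.*

*(b) **No perturbation.** The initial biases are independent standard Gaussians, independent of everything else, and are updated additively. Training sees them only through the experts selected in at most $T$ forward passes, each on one prompt. Then, for $0<\nu<1$, with probability at least $1-\nu$,*
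$$\Gamma\le\exp\Big(C\nu^{-1}\tbinom Nk^{PT}\Big).$$

*(c) **Unlimited training and vanishing perturbation.** The initial biases are independent standard Gaussians. Training is arbitrary, except that the final router rows and the total bias updates have entries in a fixed finite set $\mathbb F$. Each bias then receives independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma=L^{-c}$ and $0<c\le1/4$. With probability $1-o(1)$, we have $\Gamma\le C\sigma^{-C}$, and the noise changes $h_L$ by at most $C\sigma\log L$ on every input. Here $C$ also depends on $\mathbb F$, but not on $c$.*

Part (b) covers SGD, Adam, and load-balancing updates from random initialization, with the amount of training fixed as $L$ grows. Its proof uses the rectangle property of communication protocols (Kushilevitz & Nisan, 1997). Given all routing decisions made during training, the biases of different layers remain independent.

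Part (c) allows any amount of data and any number of steps. Taking $c$ small makes the factor $\Gamma^C$ in our theorems $O(L^{1/10})$. Theorem 3.1 then gives error $o(s/L)$ for $s\le L^{3/4}$, after a perturbation whose effect on the outputs tends uniformly to zero.

## 5 Conclusion

In depth-scaled top-$k$ networks with bounded layers, diffuse inputs, and well-conditioned generic biases, domain-averaged expert effects add uniformly over large sets of experts. Routing switches can destroy additivity on individual prompts. They determine the leading interaction and also contribute to the additive effects.

The results are asymptotic in depth, and their constants may be large. We do not claim that the models measured by Anonymous (2026) lie in this regime. The theory suggests two tests on those models: measured interactions should initially shrink as $m^{-1/2}$, and they should fall sharply when downstream selections are frozen. Discrete input distributions, the branch scale $L^{-1/2}$, and unlimited training without any perturbation remain open.

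## AI Use Statement

The results and text of this paper were produced by an AI system. No experiments were run.

## References

Anonymous. On the additivity of expert contributions in mixture-of-experts models. Under review for ICLR 2027, 2026.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18(5), 2008.

L.-P. Chaintron, L. Chizat, and J. Maass. Infinite ResNets are Gaussian mean ODEs. arXiv:2610.41514, 2026.

L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagrams. arXiv:2509.10167, 2025.

N. Dey et al. Don't be lazy: CompleteP enables compute-efficient deep transformers. arXiv:2505.01618, 2025.

W.-B. Gong and Y.-C. Ho. Smoothed (conditional) perturbation analysis of discrete event dynamical systems. *IEEE Transactions on Automatic Control*, 32(10), 1987.

A. Haj Ahmed and L. Bandarkar. Do mixture-of-experts transformers repair routing errors? arXiv:2612.12529, 2026.

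T. Jiang, B. Bordelon, C. Pehlevan, and B. Hanin. Hyperparameter transfer with mixture-of-expert layers. arXiv:2601.20205, 2026.

A. Khemais. A theory of conditional collapse under low-rank weight-space ablations: I. The single-block theory and synthetic validation. arXiv:2608.03620, 2026.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

W. Lee, H. Yu, and H. Yang. Reparameterization gradient for non-differentiable models. In *NeurIPS*, 2018.

L. Liu, J. Gao, and W. Chen. Sparse backpropagation for MoE training. arXiv:2310.00811, 2023.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

R. Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124, 2026.

N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. In *ICLR*, 2017.

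T. Tran Huu et al. Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036, 2026.

S. Vaidyanathan, D. Arbour, A. Mueller, S. Niekum, and D. Jensen. The curse of multiple mediators: Hidden interaction effects in activation patching. arXiv:2606.27510, 2026.

N. G. van Kampen. The case against linear response theory. *Physica Norvegica*, 5, 1971.

L. Wang, H. Gao, C. Zhao, X. Sun, and D. Dai. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664, 2024.

Z. Xu, Z. Zhang, K. Zhao, and X. Liu. Understanding MoE decisions beyond gradients. arXiv:2611.26075, 2026.

# Appendix

## A Examples

In all three examples, $P=1$, $N=3$ and $k=2$. The vectors $u_1,u_2,\dots$ are the coordinate vectors. An expert contributes only when selected, and unspecified contributions are zero. Throughout the appendix, $\varepsilon=1/L$.

**Example A.1 (Orthogonal experts interact, and gradients miss them).** Let $d=3$, let $x$ and all biases be standard Gaussian, and let $\ell(h)=\langle u_3,h\rangle$. Every router has rows $(a,0,-a)$, where $a=u_1+u_2$. In layer 1, experts 1 and 2 contribute $u_1$ and $u_2$. In every later layer, expert 1 contributes $u_3$. The backpropagated gradient is $u_3$, so both first-layer experts receive score zero.

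The value $\zeta=\langle a,h_l\rangle$ is constant for $l\ge1$. A later layer selects expert 1 exactly when $\zeta$ is at least $\min\{b_{l,2}-b_{l,1},(b_{l,3}-b_{l,1})/2\}$. These thresholds are independent, with a common density $\varphi$ that is bounded, continuous and positive. Let $X_1$ and $X_2$ count the thresholds in $(\zeta-\varepsilon,\zeta]$ and $(\zeta-2\varepsilon,\zeta-\varepsilon]$.

Removing a selected expert $i\in\{1,2\}$ from layer 1 gives $L\Delta_i=-X_1$. When both are selected, $L\Delta_{12}=-X_1-X_2$, so $Lr=X_1-X_2$. Given $x$ and $b_1$, the counts converge to independent Poisson variables with mean $\varphi(\langle a,x\rangle)$. By dominated convergence, $L\,\mathbb E\delta_{1,i}$ has a strictly negative limit.

**Example A.2 (A positive fraction of the experts).** Let $d=1$, let $L$ be even, and let $\ell(h)=\sqrt{1+h^2}$. Every selected expert contributes $1/2$. Removing all experts in the first $L/2$ layers changes the loss by $\mathbb E_x[\ell(x+\frac12)-\ell(x+1)]$. The sum of the single effects tends to $-\frac12\mathbb E_x\ell'(x+1)$. These differ by strict convexity.

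**Example A.3 (Nongeneric biases).** Let $d=2$, let $L$ be even, and set all biases to zero. Let $x$ be uniform on $[-1,1]\times[1,2]$, and let $\ell(h)=\langle u_1,h\rangle$. All routers have rows $(u_1,0,-u_1)$, except that layer $L/2+1$ has rows $(u_2,0,-u_2)$.

In the first $L/2$ layers, experts 1 and 3 contribute $-4u_1$ and $4u_1$. This brings the first coordinate into $[-4\varepsilon,4\varepsilon]$. Layer $L/2+1$ always selects experts 1 and 2. Each contributes $10u_1$, and the shared term is $-5u_1$. The first coordinate is now negative if both are removed, and positive otherwise. In the remaining layers, experts 1 and 3 contribute $u_1$ and $-u_1$. Each single effect equals $-10\varepsilon$, while the double effect tends to $-1$.

## B Theory of the Deep Top-k Model

The proofs combine three facts. A cascade of switches stays small. Two independent prompts rarely lie near the boundaries of the same layer. The mean response of one layer is linear in a small displacement. We state these as lemmas and prove them in Appendix C.

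### B.1 Supporting Lemmas

Two states have the same selections unless a boundary separates them. Hence
$$\sum_i\|g_{l,i}(h')-g_{l,i}(h)\|\le B\|h'-h\|+2B\,\mathbf 1\{d_l(h)\le\|h'-h\|\},\tag{B.1}$$
and, for states that do not depend on $b_l$,
$$\mathbb E_l\|f_l(h')-f_l(h)\|\le B(1+2\lambda_l(h))\|h'-h\|.\tag{B.2}$$

**Lemma B.1 (Cascades stay small).** *For $s\ge1$, there are deterministic positive numbers $\rho\lesssim s\varepsilon\log L$ and $\eta_0\lesssim\sqrt{\varepsilon\log L}$ such that, for each $x$, with probability at least $1-L^{-10}$,*
$$\|h_l-H_l\|\le\eta_0,\qquad\|D_l^S\|\le\rho\qquad\text{for all }l\text{ and all }|S|\le s.$$

**Lemma B.2 (Prompts stay spread out).** *Pass independent inputs $x,x'$ through the same network. Averaged over the biases, $(h_l(x),h_l(x'))$ has a density $\lesssim e^{-\|h\|-\|h'\|}$.*

**Lemma B.3 (Response of one layer).** *For every $H$ and $p$, we have $\|J_l(H)\|\le C(1+\lambda_l(H))$ and $\kappa_{l,e}(H,p)\le CK_l\|p\|^2$. There is a deterministic union $\Sigma_l$ of at most $C$ hyperplanes with the following property.*

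*Let $0<\rho\le\eta$, $\|h-H\|\le\eta$ and $\operatorname{dist}(H,\Sigma_l)>4\eta$. Put $G(D)=f_l(h+D)-f_l(h)$. For vectors $D,D',D''$ of norm at most $\rho$,*
$$\mathbb E_lG(D)=J_l(H)D+O(K_l\eta\rho),\tag{B.3}$$
$$\begin{aligned}\mathbb E_l\langle p,G(D'')-G(D)-G(D')\rangle^2={}&\sum_e\kappa_{l,e}(H,p)\,W\big(\langle a_{l,e},D\rangle,\langle a_{l,e},D'\rangle,\langle a_{l,e},D''\rangle\big)\\&+O(\|p\|^2K_l\eta\rho),\end{aligned}\tag{B.4}$$
$$\mathbb E_l\hat J_l^\rho(h)=J_l(H)+O(K_l\eta).\tag{B.5}$$
*If $P=1$ and $Q_l=\mathbb R^N$, then $\Sigma_l$ is empty and $\kappa_{l,e}(\cdot,p)$ is $CK_l\|p\|^2$-Lipschitz.*

### B.2 Notation and the Adjoint Expansion

Write $J_l=J_l(H_{l-1})$ and $G_l^S=f_l(h^S_{l-1})-f_l(h_{l-1})$. The mean trajectory is a path, so Lemma B.3 gives $\|p_l\|\le e^{C(1+\Lambda)}\|p_L\|\lesssim1$. Summing the differences $\langle p_l,D_l^S\rangle-\langle p_{l-1},D_{l-1}^S\rangle$, using (3.1) and (3.3), gives the exact identity
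$$L\langle p_L,D_L^S\rangle=\sum_l\langle p_l,G_l^S-\mathbb E_lG_l^S\rangle+\sum_l\langle p_l,R_l^S\rangle-\sum_{(l,i)\in S}\langle p_l,g_{l,i}(h^S_{l-1})\rangle,\tag{B.6}$$
where $R_l^S=\mathbb E_lG_l^S-J_lD^S_{l-1}$.

Take $\rho,\eta_0$ from Lemma B.1, and set $\eta=\eta_0+\rho$. Let $\mathcal E_l$ be the event that the bounds of that lemma hold at index $l-1$. It depends only on $x,b_1,\dots,b_{l-1}$. Since $K_l\le L\Gamma$, the integrands that we restrict to these events are all $\lesssim L^4$. The complements therefore contribute $\lesssim L^{-6}$ in expectation, and we omit these terms.

Define
$$I_l=\mathbf 1\{d_l(h_{l-1})\le\rho\},\qquad I_l'=\mathbf 1\{\operatorname{dist}(h_{l-1},\Sigma_l)\le5\eta\},\qquad \bar I_l=\rho+\mathbb E_xI_l .$$
The boundaries of layer $l$ are independent of the states entering it. The integral of $e^{-\|h\|}$ over a slab is at most $C$ times its width. Also $(\mathbb E_xI_l)^2=\mathbb E_{x,x'}[I_l(x)I_l(x')]$. Conditioning on $b_l$ and applying Lemma B.2 therefore gives
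$$\mathbb EI_l\lesssim\rho,\qquad\mathbb E\bar I_l^{\,2}\lesssim\rho^2,\qquad\mathbb EI_l'\lesssim\eta.\tag{B.7}$$
The middle bound is the gain from averaging over prompts. For one prompt we only have $\mathbb EI_l^2\lesssim\rho$.

On $\mathcal E_l$, for all $|S|\le s$,
$$\|G_l^S\|\le C(\rho+I_l),\qquad\|R_l^S\|\le CK_l\rho(\eta+I_l').\tag{B.8}$$
The first bound follows from (B.1). The second follows from (B.3) when $I'_l=0$, and from (B.2) and $\|J_l\|\le CK_l$ when $I_l'=1$.

### B.3 Proof of Theorem 3.1

Let $u=s\varepsilon\log L\le1$, so that $\rho\lesssim u$ and $\eta\lesssim\sqrt u$. Define $\bar\delta_{l,i}=-\varepsilon\,\mathbb E_x\langle p_l,g_{l,i}(h_{l-1})\rangle$. We prove
$$\mathbb E\max_{|S|\le s}\Big|\delta_S-\sum_{(l,i)\in S}\bar\delta_{l,i}\Big|\lesssim u^{3/2}.\tag{B.9}$$
This implies the theorem. By its case $s=1$, replacing each $\bar\delta_{l,i}$ by $\delta_{l,i}$ costs $\lesssim s(\varepsilon\log L)^{3/2}\le u^{3/2}$.

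*Proof.* **Step 1. Reduce to a martingale.** On the event of Lemma B.1, Taylor's theorem gives $\Delta_S=\langle p_L,D_L^S\rangle+O(\eta\rho)$. Put
$$X_l^S=\mathbb E_x\big[\mathbf 1_{\mathcal E_l}\langle p_l,G_l^S\rangle\big],\qquad M^S=\sum_l(X_l^S-\mathbb E_lX_l^S).$$
Average (B.6) over the domain. Use (B.1) to replace $g_{l,i}(h_{l-1}^S)$ by $g_{l,i}(h_{l-1})$, and use (B.8) for the remainders. This gives
$$\Big|\delta_S-\sum_{(l,i)\in S}\bar\delta_{l,i}\Big|\lesssim\varepsilon|M^S|+\eta\rho+\varepsilon\rho\sum_lK_l(\eta+\mathbb E_xI'_l)+\varepsilon\sum_{(l,i)\in S}\bar I_l .$$
The two middle terms do not depend on $S$ and have expectation $\lesssim\eta\rho\lesssim u^{3/2}$. By Cauchy–Schwarz, the last term is at most $\varepsilon(sN\sum_l\bar I_l^{\,2})^{1/2}$ for every $S$. By (B.7), this has expectation $\lesssim\rho\sqrt{s\varepsilon}\lesssim u^{3/2}$.

**Step 2. Bound all martingales together.** The variable $X_l^S$ depends only on $b_1,\dots,b_l$, and $|X_l^S|\lesssim\bar I_l$ for every $S$. Let $V^S$ be the sum of the squared increments of $M^S$ and their conditional variances. Then
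$$\max_SV^S\lesssim\sum_l(\bar I_l^{\,2}+\mathbb E_l\bar I_l^{\,2}),\qquad\text{so}\qquad\mathbb E\max_SV^S\lesssim L\rho^2 .$$

We use the exponential supermartingale of Bercu & Touati (2008). The inequality $e^{\xi-\xi^2/2}\le1+\xi+\xi^2/2$ holds for all real $\xi$. Applying it conditionally to each increment gives
$$\mathbb E\exp(\pm\theta M^S-\theta^2V^S/2)\le1\qquad(\theta>0).$$
There are at most $(NL+1)^s$ sets. Bounding a maximum by a sum of exponentials and using Jensen's inequality, we get
$$\mathbb E\max_S|M^S|\le\frac{\log\big(2(NL+1)^s\big)}\theta+\frac\theta2\,\mathbb E\max_SV^S .$$
Optimizing $\theta$ gives $\varepsilon\,\mathbb E\max_S|M^S|\lesssim\varepsilon\rho\sqrt{Ls\log L}=\rho\sqrt u\lesssim u^{3/2}$. ∎

### B.4 Proof of Theorem 3.2

*Proof.* Let $Z_l=D_l^{ij}-D_l^i-D_l^j$, so that $Z_{l_0}=0$.

**Step 1. The case without switches.** Suppose the four runs have the same downstream selections. Each displacement then grows by a factor of at most $1+B\varepsilon$ per layer, so it stays $O(\varepsilon)$. Taylor's theorem gives
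$$Z_l=(\mathrm{Id}+\varepsilon\nabla f_l(h_{l-1}))Z_{l-1}+O(\varepsilon^3).$$
Hence $Z_l=O(\varepsilon^2)$ for all $l\ge l_0$, and $r=O(\varepsilon^2)$. This proves the last claim of the theorem.

**Step 2. Approximate the interaction by a martingale.** Take $s=2$ and $\tau=\varepsilon\sum_{l>l_0}K_l$, so that $\varepsilon\le\tau\le\Gamma$. In the rest of this proof, $\lesssim$ also absorbs fixed powers of $\log L$, and $\|\cdot\|_2$ is the $L^2$ norm over biases and data. Thus $\rho\lesssim\varepsilon$ and $\eta\lesssim\sqrt\varepsilon$. Set
$$U_l=\langle p_l,G_l^{ij}-G_l^i-G_l^j\rangle,\qquad M=\sum_{l>l_0}(U_l-\mathbb E_lU_l).$$
By (B.7), (B.8) and orthogonality of martingale increments, $\|M\|_2\lesssim\sqrt\tau$.

The same argument bounds the martingale part of $LZ_L=\sum_{l>l_0}(G^{ij}_l-G^i_l-G^j_l)$. Its conditional means sum to $\lesssim\tau$ by (B.2). Hence $\|LZ_L\|_2\lesssim\sqrt\tau$.

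Now combine (B.6) for the three knockouts. The last sums cancel exactly, because all runs enter layer $l_0$ in the same state. By (B.7) and (B.8),
$$\|L\langle p_L,Z_L\rangle-M\|_2\lesssim\sum_{l>l_0}K_l\rho(\eta+\sqrt\eta)\lesssim\tau\varepsilon^{1/4}.$$
Taylor's theorem at $h_L$ gives $r=\langle p_L,Z_L\rangle+O(\eta\|Z_L\|+\rho^2)$. Since $L\rho^2\lesssim\varepsilon\le\sqrt{\tau\varepsilon}$, we obtain
$$\|Lr-M\|_2\lesssim\sqrt\tau\,\varepsilon^{1/4}.\tag{B.10}$$

**Step 3. Compute the variance.** We have
$$\mathbb EM^2=\sum_{l>l_0}\big(\mathbb EU_l^2-\mathbb E(\mathbb E_lU_l)^2\big).$$
On $\mathcal E_l$, (B.2) gives $|\mathbb E_lU_l|\lesssim K_l\rho$. Also $\mathbb E|U_l|\lesssim\rho$ by (B.7) and (B.8). The subtracted terms therefore sum to $\lesssim\tau\varepsilon$.

When $I_l'=0$, evaluate $\mathbb E_lU_l^2$ by (B.4). When $I_l'=1$, both $\mathbb E_lU_l^2$ and the main term of (B.4) are $\lesssim K_l\rho$, and this case has probability $\lesssim\eta$. The function $W$ is positively homogeneous of degree one, so $|\mathbb EM^2-\varepsilon V|\lesssim\tau\sqrt\varepsilon$. With (B.10), this gives
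$$|L^2\,\mathbb Er^2-\varepsilon V|\lesssim\tau\varepsilon^{1/4}.$$

**Step 4. Average over the sample.** The average $\mathbb E_xM$ is a martingale sum in the biases. Hence $\mathbb E(\mathbb E_xM)^2\lesssim\sum_{l>l_0}\mathbb E\bar I_l^{\,2}\lesssim\tau\varepsilon$. Jensen's inequality and (B.10) then give $L^2\,\mathbb E(\mathbb E_xr)^2\lesssim\tau\sqrt\varepsilon$. The prompts are independent given the biases, so
$$\mathbb E\,\hat r_m^{\,2}=\frac1m\mathbb Er^2+\Big(1-\frac1m\Big)\mathbb E(\mathbb E_xr)^2 .$$
Multiply by $L^3$, and absorb the logarithms by replacing $\varepsilon^{1/4}$ with $\varepsilon^{1/5}$. This proves (3.5). ∎

### B.5 Proof of Corollary 3.2

*Proof.* Here $K_l$, $\lambda_l$ and $\Gamma$ are bounded, so the error in (3.5) is $o(n)$. It remains to bound $V$. Since $\|J_l\|\le C$, we have $c\|p_L\|\le\|p_l\|\le C\|p_L\|$ for large $L$. Condition on $(x,y,b_1,\dots,b_{l_0})$.

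**Step 1. Upper bound.** The integral defining $W$ gives $W\le2|\xi_1|+2|\xi_3-\xi_2|$. Both $h_l^i-h_l$ and $h_l^{ij}-h_l^j$ have norm $\varepsilon\|g_i\|$ at $l=l_0$. By (B.2), their conditional expected norms stay below $C\varepsilon\|g_i\|$. Each layer therefore contributes at most $C\|p_L\|^2\|g_i\|$. The same holds with $j$ in place of $i$. Taking the minimum and then the expectation gives $V\le Cn\Omega$.

**Step 2. Lower bound.** While the four runs have the same selections, their displacements are $O(\varepsilon)$. The next layer then separates them with probability at most $C\varepsilon$. So, with conditional probability at least $c$, they are never separated. We restrict the nonnegative sum defining $V$ to this event.

On it, $\|D^i_l-D^i_{l-1}\|\le B\varepsilon\|D^i_{l-1}\|$ for $l>l_0$. Hence $\|LD_l^i\|\ge c\|g_i\|$, and likewise for $j$. Step 1 of Appendix B.4 gives $LZ_l=O(\varepsilon)$. Since $W$ is Lipschitz, (3.4) shows that each factor $W$ equals
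$$2\min\{|\langle a_{l,e},LD^i_{l-1}\rangle|,|\langle a_{l,e},LD^j_{l-1}\rangle|\}+O(\varepsilon).$$

Over $n_0$ consecutive layers, each of $H_l$, $p_l$, $LD_l^i$ and $LD_l^j$ changes by $O(n_0\varepsilon)=o(1)$. The summands are Lipschitz in these vectors by Lemma B.3. Freezing them at the start of the block and applying Assumption 3.3, the block contributes at least
$$n_0\big(c\|p_L\|^2\min\{\|g_i\|,\|g_j\|\}-o(1)\big).$$
There are at least $n/(2n_0)$ disjoint blocks. Taking expectations gives $V\ge n(c\,\Omega-o(1))$. ∎

**Independent initialization.** Let $P=1$ and $Q_l=\mathbb R^N$, with $\sigma$ fixed. Draw the layers independently from a fixed law satisfying Assumption 3.1. Suppose that the router rows have a joint density and that selected experts have positive routing weights. Suppose also that each expert ends with an additive output vector that has a density given all other parameters.

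Then the sum in Assumption 3.3 is almost surely positive at each fixed $(H,p,u,u')$. Indeed, $\langle a_{l,e},u\rangle$ and $\langle a_{l,e},u'\rangle$ are almost surely nonzero. The measure $\mu^H_{l,e}$ gives positive mass to the pair occupying ranks $k$ and $k+1$. For each such selection, $\langle p,v_{l,e}\rangle$ is a nonconstant affine function of an output vector.

The sum is bounded and uniformly Lipschitz on a compact set of arguments, so its mean has a positive minimum. Apply Hoeffding's inequality on a fixed finite net and take a union bound over blocks. This verifies Assumption 3.3 with $n_0=\lceil\sqrt L\rceil$, with probability $1-o(1)$.

### B.6 Proof of Theorem 3.3

*Proof.* By (B.9) with $s=1$, it suffices to show $\mathbb E\max_l\|\hat p_l-p_l\|\lesssim L^{-1/3}$. Define $I_l$ and $I_l'$ as before, now with $\rho=\omega$ and $\eta=\eta_0+\omega\lesssim L^{-1/3}$. Write $\hat J_l=\hat J_l^\omega(h_{l-1})$. Subtracting the two backward recursions and applying Gronwall's inequality gives
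$$\max_l\|\hat p_l-p_l\|\le e^{\varepsilon\sum_l\|\hat J_l\|}\Big(\|\hat p_L-p_L\|+\max_l\Big\|\varepsilon\sum_{l'>l}(\hat J_{l'}-J_{l'})^\top p_{l'}\Big\|\Big).\tag{B.11}$$

**Step 1. The bracket.** Its first term has expectation $\lesssim\eta$. Split $\hat J_l-J_l$ at $\mathbb E_l\hat J_l$. When $\|h_{l-1}-H_{l-1}\|\le\eta_0$, (B.5) and the bound $\mathbb E_l\|\hat J_l\|\le CK_l$ give
$$\|\mathbb E_l\hat J_l-J_l\|\le CK_l(\eta+I_l').$$
These terms contribute $\lesssim\eta$ in expectation. The remaining terms are martingale increments, because $p_l$ does not depend on the biases. Since $\|\hat J_l\|\le B+CI_l/\omega$, we have $\mathbb E_l\|\hat J_l\|^2\le CK_l/\omega$. A tail sum is a difference of two partial sums, so Doob's inequality bounds their contribution by $\lesssim\sqrt{\varepsilon/\omega}=L^{-1/3}$.

**Step 2. The exponential factor.** Along every trajectory, $\sum_l\mathbb E_lI_l\le\omega L\Lambda$. Since $\mathbb E_le^{I_l}\le\exp(2\,\mathbb E_lI_l)$, Markov's inequality gives
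$$\mathbb P\Big(\sum_lI_l>\omega L(2\Lambda+1)\Big)\le e^{-\omega L}=e^{-L^{2/3}}.$$
Outside this event, the exponential factor is at most $e^{C(1+\Lambda)}\lesssim1$. On it, the right side of (B.11) is $\lesssim Le^{CL^{1/3}}$, so its contribution is negligible. ∎

### B.7 Proof of Theorem 4.1

*Proof.* **Part (a).** Condition on everything except the final noise. Then $Q_l=\mathbb R^N$, $K_l=\sigma^{-2}$ and $\Lambda\le C\sigma^{-2}$.

**Part (b).** Fix the training data, the other initial weights, and the internal randomness of the algorithm. Call the list of all selections made during training the *transcript*. A proposed transcript determines every state and every update. By induction over the selections, it occurs exactly when each recorded selection agrees with the initial bias of its own layer.

For layer $l$, these requirements are finitely many bounds on differences of bias coordinates. Up to a null set, the event of a transcript is therefore a product of sets of the form in Assumption 3.2. Conditioning on it and shifting by the known total updates gives that assumption with $\sigma=1$.

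Now also fix the initial biases of all layers other than $l$. The transcript is determined by at most $PT$ selections in layer $l$, so it takes at most $\binom Nk^{PT}$ values. By the product structure, each value has probability equal to its own $\pi_l$. Thus the mean of $1/\pi_l$ is at most $\binom Nk^{PT}$. Apply Markov's inequality to $K=\varepsilon\sum_lK_l$, and use $\Gamma\le e^{CK}$.

**Part (c), Step 1. Boundaries cannot accumulate.** Let $n_1=\lceil\sigma L\rceil$, and write $b^0_l$ for the initial biases. Fix a pair $\alpha<\beta$ and $n_1$ consecutive layers. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $b^0_{l,\beta}-b^0_{l,\alpha}$ is uniformly within $\sigma$ of its mean, except with probability $2e^{-2n_1\sigma^2}\le2e^{-2L^{1/4}}$. With probability $1-o(1)$, this holds for all pairs and all such blocks. Every interval of length $u\ge\sigma$ then contains at most $3un_1$ of the differences in a block.

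Let $\bar d_l(h)$ be the distance to the nearest trained boundary before the noise is added. Within a block, a path stays within $2B\sigma$ of its first point. The normals and bias updates take at most $C$ values. So, for $u\ge\sigma$, the condition $\bar d_l(\gamma_l)\le u$ places an initial bias difference in one of at most $C$ intervals of length $Cu$. Consequently, for every outcome of training, every path and every block,
$$\#\{l\text{ in the block}:\bar d_l(\gamma_l)\le u\}\le Cun_1\qquad(u\ge\sigma).\tag{B.12}$$

**Step 2. Bound the condition number.** Condition on the initialization and on training. Then $Q_l=\mathbb R^N$ and $K_l=\sigma^{-2}$. The rows are distinct and have entries in $\mathbb F$, so the norms $\|a_{l,e}\|$ are bounded below. The signed distance from $h$ to a boundary is therefore Gaussian, with standard deviation of order $\sigma$ and mean of modulus at least $\bar d_l(h)$.

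Its density is at most $C/\sigma$ everywhere, and at most $C/\bar d_l(h)$ on $[-\bar d_l(h)/2,\bar d_l(h)/2]$. Radii larger than $\bar d_l(h)/2$ contribute at most $2/\bar d_l(h)$ to the supremum defining $\lambda_l$. Hence
$$\lambda_l(h)\le\frac C{\max\{\sigma,\bar d_l(h)\}}.$$
Summing (B.12) over blocks and over dyadic values of $u$ between $\sigma$ and $1$ gives $\Lambda\le C(1+\log(1/\sigma))$. Thus $\Gamma\le C\sigma^{-C}$.

**Step 3. Bound the change in output.** With probability $1-o(1)$, the noise moves every boundary by at most $C\sigma\log L$. Partition the layers into at most $1+1/\sigma$ blocks of length at most $n_1$. For any input, let $Y_q$ be the distance between the original and perturbed states at the start of block $q$.

Within that block, their distance is at most $Y_q+C\sigma$. Their selections can therefore differ only where the original state has $\bar d_l\le Y_q+C\sigma\log L$. By (B.12) and Assumption 3.1,
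$$Y_{q+1}\le Y_q+C\sigma(Y_q+\sigma\log L).$$
The initial distance is zero, so the final distance is at most $C\sigma\log L$. ∎

## C Proofs of the Supporting Lemmas

### C.1 Proof of Lemma B.1

*Proof.* **Step 1. The mean trajectory.** Let $F_l=\mathbb E_lf_l$. Then
$$h_l-H_l=\varepsilon\sum_{l'\le l}\big(f_{l'}(h_{l'-1})-F_{l'}(h_{l'-1})\big)+\varepsilon\sum_{l'\le l}\big(F_{l'}(h_{l'-1})-F_{l'}(H_{l'-1})\big).$$
The first term is a martingale with increments bounded by $2B\varepsilon$. By Azuma's inequality, its maximum is at most $C\sqrt{\varepsilon\log L}$, except with probability $L^{-10}/2$. Bound the second term by (B.2), centered at $H_{l'-1}$. Gronwall's inequality then gives $\eta_0=Ce^{C\Lambda}\sqrt{\varepsilon\log L}$.

**Step 2. The cascade.** Fix $S$ and put $Y_l=L\|D_l^S\|$. Let $s_l$ indicate that $S$ meets layer $l$. By (B.1),
$$Y_l\le(1+B\varepsilon)Y_{l-1}+2B\chi_l+Bs_l,$$
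where $\chi_l$ is an indicator with $\mathbb E_l\chi_l\le\varepsilon\lambda_l(h_{l-1})Y_{l-1}$. Define
$$\theta_0=1,\qquad\theta_l=\frac{\theta_{l-1}}{1+B\varepsilon+e^{2B}\varepsilon\lambda_l(h_{l-1})}.$$
Each $\theta_l$ is determined before $b_l$ is drawn, and $e^{-C(1+\Lambda)}\le\theta_l\le1$. Since $e^{2B\theta}-1\le e^{2B}\theta$ for $0\le\theta\le1$,
$$\mathbb E_le^{\theta_lY_l}\le e^{\theta_{l-1}Y_{l-1}+Bs_l}.$$
Thus $\mathbb Ee^{\theta_lY_l}\le e^{Bs}$ for each $x$. Apply Markov's inequality and take a union bound over $l$ and the at most $(NL+1)^s$ sets. Except with probability $L^{-10}/2$, every $Y_l$ is at most $Ce^{C\Lambda}s\log L$. ∎

### C.2 Proof of Lemma B.2

*Proof.* The pair of states is a Markov chain in $l$. For a pair of selections $\mathbf A=(A,A')$, let
$$\Phi_{\mathbf A}(h,h')=\big(h+\varepsilon f_l(h,A),\ h'+\varepsilon f_l(h',A')\big).$$
Since $B\varepsilon\le1/2$, this is a diffeomorphism with Jacobian determinant at least $e^{-C\varepsilon}$. Let $\Pi_{\mathbf A}(\zeta)$ be the probability that layer $l$ makes the selections $\mathbf A$ at $\zeta=(h,h')$. The densities $\psi_l$ of the chain satisfy
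$$\psi_l(\zeta)\le e^{C\varepsilon}\sum_{\mathbf A}\Pi_{\mathbf A}(\Phi_{\mathbf A}^{-1}\zeta)\,\psi_{l-1}(\Phi_{\mathbf A}^{-1}\zeta).$$
Each component of $\Phi_{\mathbf A}^{-1}\zeta$ is within $B\varepsilon$ of the corresponding component of $\zeta$. Hence
$$\Pi_{\mathbf A}(\Phi_{\mathbf A}^{-1}\zeta)\le\Pi_{\mathbf A}(\zeta)+B\varepsilon\big(\lambda_l(h)+\lambda_l(h')\big).$$
There are at most $C$ pairs $\mathbf A$, and $\sum_{\mathbf A}\Pi_{\mathbf A}(\zeta)=1$. Therefore
$$\psi_l(\zeta)\le e^{C\varepsilon(1+\lambda_l(h)+\lambda_l(h'))}\max_{\mathbf A}\psi_{l-1}(\Phi_{\mathbf A}^{-1}\zeta).$$
Iterate backward along maximizing preimages. Each component traces a path, extended constantly after layer $l$, so the factors multiply to at most $e^{C(1+\Lambda)}$. Each component moves by at most $B$ in total. The bound $\psi_0(h,h')\le B^2e^{-\|h\|-\|h'\|}$ finishes the proof. ∎

### C.3 Proof of Lemma B.3

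*Proof.* We drop the layer index except in $K_l$.

**Step 1. Bounds valid everywhere.** The total mass of $\mu_e^H$ is a version of the density of $z_e$ at $\langle a_e,H\rangle$, and it is at most $CK_l$. Since $Q$ is open, Fatou's lemma shows that this version is lower semicontinuous. Letting the radius tend to zero in the definition of $\lambda$ gives $2\|a_e\|\int d\mu_e^H\le\lambda(H)$. Since $\|v_e\|\le2B$, the bounds on $J$ and $\kappa$ follow.

Let $\Sigma$ consist of two families of hyperplanes:

- $\{h:\langle a_e,h\rangle=c\}$, where $c$ is a finite endpoint in $Q$ for the expert pair of $e$;
- $\{h:\langle a_e-a_{e'},h\rangle=0\}$, where $e\ne e'$ compare the same expert pair at different tokens.

In the second case $\|a_e-a_{e'}\|=\sqrt2\|a_e\|>0$. Both families are empty when $P=1$ and $Q=\mathbb R^N$.

**Step 2. Two nearby boundaries are rare.** We claim that two boundaries both pass within $\rho$ of $h$ with probability at most $CK_l\rho^2$.

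If they compare different expert pairs, $(z_e,z_{e'})$ is a nondegenerate Gaussian vector before conditioning on $Q$. After conditioning, its density is at most $CK_l$, which gives the claim. If they compare the same pair, then $z_e=z_{e'}$, and the event forces $|\langle a_e-a_{e'},h\rangle|\le2\rho\|a_e\|$. This puts $H$ within $\eta+\sqrt2\rho<4\eta$ of $\Sigma$, which is excluded.

**Step 3. Compare nearby slices.** Fix $e=(t,\alpha,\beta)$, and use the coordinates $z=b_\beta-b_\alpha$ and $b'=(b_\nu)_{\nu\ne\beta}$. Let $\phi$ be bounded by $C$ and $C$-Lipschitz on the ball of radius $2B$. We show that, whenever $|z-\langle a_e,h\rangle|\le\rho\|a_e\|$,
$$\int\phi(v_e(h))\,q(z,b')\,db'=\int\phi(v_e(H))\,d\mu_e^H+O(K_l\eta).\tag{C.1}$$

Put $z_0=\langle a_e,H\rangle$, so that $|z-z_0|\le2\eta\|a_e\|$. We compare the configurations $(h,z,b')$ and $(H,z_0,b')$. The comparisons other than $e$ determine whether $\alpha,\beta$ occupy ranks $k,k+1$. They also determine $A^\alpha$ and $A^\beta$. If all these comparisons agree in the two configurations, the two jumps differ by at most $2B\eta$.

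Consider first the pair $(\alpha,\beta)$. Its constraint in $Q$ holds at $z$ exactly when it holds at $z_0$, because $z_0$ is farther than $4\eta\|a_e\|$ from each endpoint. Now let $e'$ compare this pair at another token. Its margin $\langle a_{e'},H\rangle-z_0$ has modulus greater than $4\eta\|a_e\|$, and it changes by at most $3\eta\|a_e\|$. So this comparison is unchanged.

Consider next any other expert pair. After substituting $b_\beta=b_\alpha+z$, each of its comparisons and constraints tests a difference of two coordinates of $b'$ against a threshold. That threshold moves by at most $C\eta$. The difference involves an expert outside $\{\alpha,\beta\}$, so under the unconditioned Gaussian its variance given $z$ is at least $\sigma^2$. The Gaussian density of $z$ is at most $C/\sigma$. Thus the set of $b'$ on which any such test changes has Gaussian slice mass at most $C\eta/\sigma^2$.

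Finally, the Gaussian density $q^0$ satisfies $\int|\partial_zq^0(z,b')|\,db'\le C/\sigma^2$. Changing $z$ to $z_0$ in it therefore costs at most $C\eta/\sigma^2$. Adding these errors and dividing by $\pi_l$ proves (C.1).

When $\Sigma$ is empty, take $z=\langle a_e,h\rangle$, $\rho=\eta=\|h-H\|$ and $\phi(v)=\langle p,v\rangle^2$ with $\|p\|=1$. This gives the Lipschitz bound on $\kappa$.

**Step 4. The mean response.** Write $G(D)=G^\circ(D)+X(D)$, where
$$\begin{aligned}G^\circ(D)&=f(h+D,A(h+D))-f(h,A(h+D)),\\ X(D)&=f(h,A(h+D))-f(h,A(h)).\end{aligned}$$
Always $\|G^\circ(D)\|\le B\rho$. The selections at $h+D$ and $H$ agree except with probability $CK_l\eta$. Taylor's theorem therefore gives
$$\mathbb E_lG^\circ(D)=\mathbb E_l\nabla f(H)\,D+O(K_l\eta\rho).$$

Let $\chi_e(D)=\mathbf 1\{z_e\le\langle a_e,h+D\rangle\}-\mathbf 1\{z_e\le\langle a_e,h\rangle\}$. Outside the event in Step 2, at most one comparison changes in the ball of radius $\rho$ around $h$. Two rankings that differ in one comparison differ by an adjacent transposition. Such a transposition changes the selection only at ranks $k$ and $k+1$. Hence, outside that event,
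$$X(D)=\sum_e\chi_e(D)\,v_e(h),\tag{C.2}$$
and at most one index $e$ contributes, the same for all $D$ in the ball.

As a function of $z_e$, $\chi_e(D)$ is supported in the window of (C.1), and its integral is $\langle a_e,D\rangle$. Integrating (C.1) against it, coordinatewise, gives
$$\mathbb E_lX(D)=\sum_e\langle a_e,D\rangle\int v_e(H)\,d\mu^H_e+O(K_l\eta\rho).$$
Adding the two parts proves (B.3).

**Step 5. The second moment and the window.** By homogeneity, take $\|p\|=1$. The terms $G^\circ$ are $O(\rho)$. The terms $X$ are bounded, and they vanish except with probability $CK_l\rho$. Replacing $G$ by $X$ in (B.4) therefore costs $O(K_l\rho^2)$. By Step 2 and (C.2), up to another error of this size, the left side of (B.4) equals
$$\sum_e\mathbb E_l\Big[\big(\chi_e(D'')-\chi_e(D)-\chi_e(D')\big)^2\langle p,v_e(h)\rangle^2\Big].$$
The integral of the first factor over $z_e$ is $W(\langle a_e,D\rangle,\langle a_e,D'\rangle,\langle a_e,D''\rangle)$. Applying (C.1) with $\phi(v)=\langle p,v\rangle^2$ proves (B.4).

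For (B.5), average (C.1), applied coordinatewise to $v_e$, over its window of length $2\rho\|a_e\|$. Multiply by $a_e^\top$ and sum over $e$. Adding $\mathbb E_l\nabla f(h)=\mathbb E_l\nabla f(H)+O(K_l\eta)$ completes the proof. ∎
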